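\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\uu}{\mathbf{u}}

\title{A Short Convergence Proof for (Stochastic) Gradient Descent\\
with Extrapolation in Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Yuan, Yang, Jin and Yang proved that gradient descent with extrapolation
finds an approximate stationary point of a smooth non-convex function, with a
bound that contains a negative term measuring the movement of the iterates. We
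prove their theorem by writing the descent inequality once, completing one
square, and summing. The proof needs no auxiliary lemma. It allows a step size
three times as large and improves the bound by a factor of six. Their
mini-batch and stagewise theorems are derived from the same inequality.
\end{abstract}

\section{Introduction}
Consider the {\bf non-convex} problem
\begin{align}\label{eq:det}
\min_{\x\in\R^d} f(\x)
\end{align}
for an $L$-smooth function $f$ with $f_*=\inf f>-\infty$, together with its
{\bf stochastic} version
\begin{align}\label{eq:sto}
\min_{\x\in\R^d} f(\x)=\E[f(\x;\xi)].
\end{align}
Gradient descent with extrapolation (GDE) and its stochastic variant (SGDE)
reuse the last gradient to choose the point at which the next one is evaluated.
The main theorem of \citet{xu2019}, numbered Theorem~2 in the arXiv version,
states that GDE with step size $\eta\le\frac1{12L}$ and $\x_1=\z_0=\x_0$
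satisfies
\begin{align}\label{eq:source}
\min_{1\le t\le T}\|\nabla f(\x_t)\|^2\le\frac{8(f(\x_0)-f_*)}{\eta T}
-\frac1{\eta^2T}\sum_{t=0}^{T-1}\|\x_{t+1}-\x_t\|^2 .
\end{align}
This paper makes two contributions.
\begin{itemize}
\item We prove a stronger form of (\ref{eq:source}) in three displayed steps
(Theorem~\ref{thm:gde}). The idea is to compare the direction of a step with
\emph{twice} the current gradient. The difference is exactly the previous
gradient, so it telescopes and does not have to be estimated.
\item We deduce the bounds of \citet{xu2019} for mini-batch SGDE and stagewise
SGDE (Theorems~\ref{thm:sgde} and~\ref{thm:stage}), using neither the
mirror-prox lemma nor the Moreau envelope.
\end{itemize}

\section{Related Work}
GDE is the variant, due to \citet{popov1980}, of the extragradient method of
\citet{korpelevich1976}. It is well known that, without constraints, it can be
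written with a single sequence as
\[
\x_{t+1}=\x_t-\eta\big(2\nabla f(\x_t)-\nabla f(\x_{t-1})\big).
\]
This form is called the optimistic gradient method
\citep{daskalakis2018,gidel2019}, and it is a special case of
forward-reflected-backward splitting \citep{malitsky2020}.
\citet{anagnostides2021} showed that its stability threshold is
$\eta=\frac2{3L}$ for a class of monotone operators.

For non-convex minimization, \citet{xu2019} follow the objective along both
sequences of the algorithm. Their proof of (\ref{eq:source}) uses the descent
inequality twice, the Lipschitz bound on the gradient twice more, Lemma~3.1 of
\citet{nemirovski2004}, Young's inequality, and a further estimate that turns
distances between the sequences into step lengths. \citet{lin2020} analyze
extrapolation combined with momentum, and their bound has no movement term.

The closest analyses we know are those of \citet{wang2022a,wang2022b} and
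\citet{wang2022c}. They work with the single sequence, as we do, and they also
cover composite problems, which we do not. \citet[Lemma~3.14]{wang2022b} show
that a merit function $f(\x_t)+p\|\x_t-\x_{t-1}\|^2$ decreases. For this they
combine the descent inequality with a bound on a cross term, obtained from the
Cauchy--Schwarz, Lipschitz and Young inequalities. Their Lemma~3.16 then bounds
gradients by step lengths. In the Euclidean case without inertia, this approach
covers $\eta<\frac1{3L}$ \citep[Corollary~3.9]{wang2022c}.

Completing a square in the descent inequality is a standard way to handle an
inexact gradient direction $\dd$; see, e.g., \citet{li2021}. The usual square
is $\|\nabla f(\x)-\dd\|^2$. For GDE it leaves the error
$\|\nabla f(\x_t)-\nabla f(\x_{t-1})\|^2$. One would then bound this error by
Lipschitz continuity, absorb it into the previous step length, and treat the
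first iteration separately. We use the square $\|2\nabla f(\x)-\dd\|^2$, which
removes all three steps. We have not found this argument in the literature.

\section{Preliminaries}
Norms are Euclidean, and $\Delta_0=f(\x_0)-f_*$. A point $\x$ is
\emph{$\epsilon$-stationary} if $\|\nabla f(\x)\|\le\epsilon$. Each theorem
states which of the following conditions it uses.

\begin{ass}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] $\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|$ for all $\x,\y$.
\item[(ii)] Each $f(\cdot\,;\xi)$ is differentiable. For all $\x$,
$\E[\nabla f(\x;\xi)]=\nabla f(\x)$ and
$\E\|\nabla f(\x;\xi)-\nabla f(\x)\|^2\le G^2$. Samples are drawn
independently.
\item[(iii)] $f(\x)-f_*\le\Delta$ for all $\x$.
\end{itemize}
\end{ass}

\noindent{\bf Remark.} This is the setting of \citet{xu2019}, where
unbiasedness and independence are implicit. Under (i) and (ii), induction shows
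that all iterates and gradients have finite second moments.

\medskip
The only fact about $f$ needed for the main theorem, besides $f\ge f_*$, is the
descent inequality
\begin{align}\label{eq:descent}
f(\y)\le f(\x)+\langle\nabla f(\x),\y-\x\rangle+\frac L2\|\y-\x\|^2 .
\end{align}
It follows from (i) by integrating $\nabla f$ along the segment from $\x$ to
$\y$.

\section{Main Results}
Section~\ref{sec:gde} contains the whole proof of the main theorem, which
concerns problem~(\ref{eq:det}). Sections~\ref{sec:sgde} and~\ref{sec:stage}
treat the two methods for problem~(\ref{eq:sto}).

\subsection{Gradient Descent with Extrapolation}\label{sec:gde}
GDE is given in Algorithm~\ref{alg:gde}. The initial condition
$\x_1=\z_0=\x_0$ of \citet{xu2019} means $\g_0=0$. The analysis also uses the
next point $\x_{T+1}=\z_T-\eta\g_T$.

\begin{algorithm}[ht]
\caption{GDE and mini-batch SGDE}\label{alg:gde}
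\begin{algorithmic}
\STATE Given $\x_0$ and $\g_0$, set $\z_0=\x_0$
\FOR{$t=1,\dots,T$}
\STATE $\x_t=\z_{t-1}-\eta\g_{t-1}$
\STATE $\g_t=\nabla f(\x_t)$ for GDE, \quad
$\g_t=\frac1m\sum_{i=1}^m\nabla f(\x_t;\xi_{i,t})$ for SGDE
\STATE $\z_t=\z_{t-1}-\eta\g_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:gde}
Suppose that Assumption~\ref{ass}\,(i) holds, $0<\eta\le\frac1{4L}$ and
$\x_1=\z_0=\x_0$. Then the iterates of GDE satisfy
\begin{align}\label{eq:gde}
6\min_{1\le t\le T}\|\nabla f(\x_t)\|^2\le\frac{8\Delta_0}{\eta T}
-\frac1{\eta^2T}\sum_{t=0}^{T-1}\|\x_{t+1}-\x_t\|^2 .
\end{align}
In particular, an $\epsilon$-stationary point is reached once
$T\ge\frac{4\Delta_0}{3\eta\epsilon^2}$, that is, in $O(1/\epsilon^2)$
iterations.
\end{thm}

\noindent{\bf Remark.} The right-hand sides of (\ref{eq:source}) and
(\ref{eq:gde}) are identical, so Theorem~\ref{thm:gde} contains the main
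theorem of \citet{xu2019}, negative term included.

\begin{proof}
Put $\dd_t=(\x_t-\x_{t+1})/\eta$. For $t\ge1$ we have
$\x_t=\z_{t-1}-\eta\g_{t-1}$ and $\x_{t+1}=\z_{t-1}-2\eta\g_t$, so
\begin{align}\label{eq:rec}
2\g_t-\dd_t=\g_{t-1}.
\end{align}
Apply (\ref{eq:descent}) and complete the square:
\begin{align}
\frac4\eta\big(f(\x_t)-f(\x_{t+1})\big)
&\ge4\langle\nabla f(\x_t),\dd_t\rangle-2L\eta\|\dd_t\|^2\notag\\
&=4\|\nabla f(\x_t)\|^2-\|2\nabla f(\x_t)-\dd_t\|^2+(1-2L\eta)\|\dd_t\|^2 .
\label{eq:key}
\end{align}
By (\ref{eq:rec}), the first two terms are $4\|\g_t\|^2-\|\g_{t-1}\|^2$. Since
$\g_0=0$ and $\x_1=\x_0$, summing over $t=1,\dots,T$ gives
\begin{align}\label{eq:sum}
\frac{4\Delta_0}\eta\ge3\sum_{t=1}^T\|\g_t\|^2
+(1-2L\eta)\sum_{t=1}^T\|\dd_t\|^2 .
\end{align}
As $1-2L\eta\ge\frac12$ and $\dd_0=0$, multiplying by $2/T$ yields
(\ref{eq:gde}).
\end{proof}

\noindent{\bf Remark.} Inequality (\ref{eq:sum}) holds for every $\eta>0$, and
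it gives the full range of convergent step sizes. For $\eta\le\frac1{2L}$ its
last term can be dropped. For larger $\eta$, the triangle inequality in
$\ell_2$ gives $\sum_{t=1}^T\|\dd_t\|^2\le9\sum_{t=1}^T\|\g_t\|^2$, whence
$6(2-3L\eta)\sum_{t=1}^T\|\g_t\|^2\le4\Delta_0/\eta$. So the complexity is
$O(1/\epsilon^2)$ for every fixed $\eta<\frac2{3L}$. Conversely, take
$f(x)=Lx^2/2$, $x_0\ne0$ and $a=L\eta\ge\frac23$. The recursion has
characteristic polynomial $r^2-(1-2a)r-a$, with one positive root and one root
at most $-1$. The latter is present in $(x_t)_{t\ge1}$ because
$x_2/x_1=1-2a<0$, so the gradients do not tend to zero.

\subsection{Stochastic Gradient Descent with Extrapolation}\label{sec:sgde}
For SGDE, the subtracted square in (\ref{eq:key}) acquires a variance term. We
allow two initializations. The \emph{zero start} $\g_0=0$ is the one in the GDE
and mini-batch theorems of \citet{xu2019}. The \emph{sampled start}
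$\g_0=\frac1m\sum_{i=1}^m\nabla f(\x_0;\xi_{i,0})$ is the one in their
pseudocode.

\begin{thm}\label{thm:sgde}
Suppose that Assumption~\ref{ass}\,(i),\,(ii) hold and $0<\eta\le\frac1{4L}$.
With either start, the iterates of mini-batch SGDE satisfy
\begin{align}\label{eq:sgde}
6\min_{1\le t\le T}\E\|\nabla f(\x_t)\|^2\le\frac{8\Delta_0}{\eta T}
+\frac{12G^2}m-\frac1{\eta^2T}\sum_{t=0}^{T-1}\E\|\x_{t+1}-\x_t\|^2 .
\end{align}
Hence $\min_t\E\|\nabla f(\x_t)\|\le\epsilon$ once
$T\ge\frac{8\Delta_0}{3\eta\epsilon^2}$ and $m\ge\frac{4G^2}{\epsilon^2}$,
which takes $O(1/\epsilon^4)$ stochastic gradients.
\end{thm}

\noindent{\bf Remark.} This implies the mini-batch theorem of \citet{xu2019},
which has no factor $6$ on the left and has
$\frac{72G^2}m+\frac{3L\eta G^2}{2T}$ in place of $\frac{12G^2}m$. The case
$G=0$ shows that (\ref{eq:gde}) also holds for $\g_0=\nabla f(\x_0)$.

\begin{proof}
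Let $\sigma^2=G^2/m$, and let $\h_t$ be the conditional mean of $\g_t$ given
the earlier samples. Thus $\h_t=\nabla f(\x_t)$, except that $\h_0=0$ for the
zero start. Inequality (\ref{eq:key}) used only (\ref{eq:descent}), so it holds
for all $t\ge0$ with $\h_t$ in place of $\nabla f(\x_t)$; in the exceptional
case it reads $0\ge0$. The noise $\g_t-\h_t$ has conditional mean zero and
second moment at most $\sigma^2$. By $\dd_0=\g_0$ and (\ref{eq:rec}),
\begin{align*}
\E\|2\h_0-\dd_0\|^2&=\E\|\h_0-(\g_0-\h_0)\|^2\le\|\h_0\|^2+\sigma^2,\\
\E\|2\h_t-\dd_t\|^2&=\E\|\g_{t-1}-2(\g_t-\h_t)\|^2
\le\E\|\h_{t-1}\|^2+5\sigma^2\qquad(t\ge1).
\end{align*}
Take expectations in (\ref{eq:key}), sum over $t=0,\dots,T$, and use
$5T+1\le6T$. For every $\eta>0$ we obtain
\begin{align}\label{eq:sumsto}
3\sum_{t=1}^T\E\|\nabla f(\x_t)\|^2+(1-2L\eta)\sum_{t=0}^T\E\|\dd_t\|^2
\le\frac{4\Delta_0}\eta+6T\sigma^2 .
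\end{align}
For $\eta\le\frac1{4L}$, multiplying by $2/T$ gives (\ref{eq:sgde}). The last
claim follows from Jensen's inequality.
\end{proof}

\subsection{Stagewise SGDE}\label{sec:stage}
Algorithm~\ref{alg:stage}, from \citet{xu2019}, avoids large batches by running
SGDE on a sequence of regularized objectives. The scheme and the weighted
summation that ends our proof follow \citet{chen2019} and \citet{xu2019}. Our
change is inside a stage, where (\ref{eq:sumsto}) controls the error due to
extrapolation. Write $W_S=\sum_{s=1}^Sw_s$ and
\[
D_s=\frac1{16T_s\eta_s}\sum_{t=1}^{T_s}\|\x_t-\x_{t-1}\|^2,
\]
where the $\x_t$ are the iterates of stage $s$. Stage $S+1$ appears only in the
analysis.

\begin{algorithm}[ht]
\caption{Stagewise SGDE}\label{alg:stage}
\begin{algorithmic}
\STATE Given $\x^0$
\FOR{$s=1,\dots,S$}
\STATE $f_s(\x)=f(\x)+\frac1{2\gamma}\|\x-\x^{s-1}\|^2$
\STATE Run $T_s$ steps of SGDE on $f_s$ from $\x^{s-1}$, with step size
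$\eta_s$, $m=1$ and the sampled start
\STATE $\x^s=\frac1{T_s}\sum_{t=1}^{T_s}\x_t$
\ENDFOR
\STATE Return $\x^\tau$, where $\tau$ is drawn independently with
$\Pr(\tau=s)=w_s/W_S$ for $1\le s\le S$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:stage}
Suppose that Assumption~\ref{ass} holds. Let $\gamma=\frac1{4L}$,
$w_s=s^\alpha$ with $\alpha>0$, $\eta_s=\frac{c\gamma}{3s}$ with $0<c\le1$, and
$T_s=\frac{36s}c\in\mathbb N$. Then
\begin{align}\label{eq:stage}
\E\|\nabla f(\x^\tau)\|^2\le\frac{20\Delta(\alpha+1)}{\gamma(S+1)}
+\frac{120G^2c(\alpha+1)}{\min\{\alpha,1\}(S+1)}
-\frac{60\sum_{s=1}^{S+1}w_s\E D_s}{\gamma W_{S+1}} .
\end{align}
Hence $\E\|\nabla f(\x^\tau)\|^2\le\epsilon^2$ after $S=O(1/\epsilon^2)$
stages, which take $\sum_{s\le S}T_s=O(1/\epsilon^4)$ iterations.
\end{thm}

\noindent{\bf Remark.} This is the stagewise bound of \citet{xu2019} with $120$
in place of $480$. Their statement needs interpretation in two places. First,
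its condition ``$\eta_s\le\frac1{2L}=\frac\gamma3$'' is inconsistent with
$\gamma=\frac1{4L}$. We read it as $\eta_s\le\frac\gamma3$, which includes the
range $\eta_s\le\frac1{16L}$ used in their proof. Second, $D_s$ is random, so
we take its expectation.

\begin{proof}
Fix a stage $s$, condition on its starting point $\x_0=\x^{s-1}$, and write
$\eta=\eta_s$ and $T=T_s$. Then $L\eta\le\frac1{12}$, $T\ge36$ and
$\eta T=3/L$. The function $f_s$ is $5L$-smooth and $3L$-strongly convex, and
$\nabla f_s(\x_0)=\nabla f(\x_0)$. Let $\uu$ be its minimizer and
$R=f_s(\x_0)-f_s(\uu)$. Strong convexity, and the descent inequality for a
gradient step of size $\frac1{5L}$, give respectively
\begin{align}\label{eq:R}
R\ge\frac{3L}2\|\x_0-\uu\|^2,\qquad
R\ge\frac{\|\nabla f(\x_0)\|^2}{10L}=\frac{2\gamma}5\|\nabla f(\x_0)\|^2 .
\end{align}
Apply (\ref{eq:sumsto}) to $f_s$. Since $1-10L\eta\ge\frac16$,
\begin{align}\label{eq:V}
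V:=\frac\eta T\sum_{t=0}^T\E\|\dd_t\|^2\le\frac{24R}T+36\eta G^2
\le\frac{2R}3+36\eta G^2 .
\end{align}
Next, expand $\|\z_t-\uu\|^2=\|\z_{t-1}-\uu-\eta\g_t\|^2$ and substitute
$\z_{t-1}=\x_t+\eta(2\g_t-\dd_t)$ in the cross term:
\[
2\eta\langle\g_t,\x_t-\uu\rangle=\|\z_{t-1}-\uu\|^2-\|\z_t-\uu\|^2
+\eta^2\big(2\langle\g_t,\dd_t\rangle-3\|\g_t\|^2\big).
\]
The last bracket is at most $\|\dd_t\|^2/3$. Sum over $t=1,\dots,T$ and take
expectations. Unbiasedness, the convexity of $f_s$ and (\ref{eq:R}) give
\[
\E f_s(\x^s)-f_s(\uu)\le\frac{\|\x_0-\uu\|^2}{2\eta T}+\frac V6
\le\frac R9+\frac V6 .
\]
Since $\E D_s\le V/16$, it follows from (\ref{eq:V}) that
\[
\E f_s(\x^s)-f_s(\uu)+3\E D_s\le\frac R9+\frac V2\le\frac R2+18\eta G^2 .
\]
We have $f_s(\x^s)\ge f(\x^s)$ and $f_s(\uu)=f(\x^{s-1})-R$, so
$\frac R2+3\E D_s\le f(\x^{s-1})-\E f(\x^s)+18\eta G^2$. Use the second bound
in (\ref{eq:R}), multiply by $20/\gamma$, and remove the conditioning:
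\begin{align}\label{eq:onestage}
4\E\|\nabla f(\x^{s-1})\|^2\le\frac{20}\gamma\E\big[f(\x^{s-1})-f(\x^s)\big]
+\frac{120cG^2}s-\frac{60}\gamma\E D_s .
\end{align}

It remains to sum over the stages. The weights increase, so summation by parts
and Assumption~\ref{ass}\,(iii) give
$\sum_{s=1}^{S+1}w_s\big(f(\x^{s-1})-f(\x^s)\big)\le w_{S+1}\Delta$. Also,
\[
W_{S+1}\ge\frac{(S+1)^{\alpha+1}}{\alpha+1},\qquad
\sum_{s=1}^{S+1}\frac{w_s}s\le\frac{(S+1)^\alpha}{\min\{\alpha,1\}} .
\]
Averaging (\ref{eq:onestage}) over $s=1,\dots,S+1$ with weights $w_s/W_{S+1}$
therefore shows that the right-hand side of (\ref{eq:stage}) is at least
\[
\sum_{s=0}^S\frac{4w_{s+1}}{W_{S+1}}\,\E\|\nabla f(\x^s)\|^2 .
\]
For $1\le s\le S$ we have $s(S+1)\le(s+1)S$, so $w_sw_{S+1}\le w_{s+1}w_S$.
Hence $w_sW_{S+1}=w_sW_S+w_sw_{S+1}\le2w_{s+1}W_S$, that is,
$\Pr(\tau=s)\le2w_{s+1}/W_{S+1}$. The displayed sum is thus at least
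$\E\|\nabla f(\x^\tau)\|^2$.
\end{proof}

\section{Conclusions}
The convergence theorem of \citet{xu2019} for GDE follows from the descent
inequality and the identity $2\g_t-\dd_t=\g_{t-1}$, with no estimate of a
gradient difference. The resulting inequality improves the constants, gives
convergence for all $\eta<\frac2{3L}$, and leads to the mini-batch and
stagewise bounds.

\end{document}
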